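# A Short Proof of the Approximation Theorem for ReLU Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yu, and Li bounded the error of a family of two-hidden-layer ReLU neural network operators in terms of the modulus of continuity. We give a short, self-contained proof of their theorem, with smaller constants. The proof places a step function between two square pyramids and compares volumes.

## 1. Introduction

A feedforward neural network alternates affine maps with an activation function. With two hidden layers and the ReLU activation $r(t)=\max\{0,t\}$, applied componentwise, its output is

$$
O^T r\big(A_2\,r(A_1x+\Theta_1)+\Theta_2\big). \tag{1}
$$

Density theorems, surveyed in [1], guarantee that good approximating networks exist. The constructive theory asks for explicit weights and thresholds, together with a bound for the resulting error.

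Cardaliaguet and Euvrard [2] built network operators from samples of the target function and translates of a bell-shaped function. Anastassiou obtained rates of convergence for these operators in one and in several variables [3, 4]. Chen, Yu, and Li [5] used a bell-shaped function of the form (1) and proved an explicit estimate on the whole square $[-1,1]^2$, including its boundary. Related ReLU kernels have recently been used for $L^p$ approximation on $\mathbb R^d$ [6], with different approximants. We know of no proof of the estimate in [5] other than the original one.

Most of that proof is spent showing that the translates of the kernel sum to approximately 1. Our purpose is to obtain this from the triangle inequality and the volume of a pyramid. The device of attaching a unit square to each lattice point, and then enlarging and shrinking the region, comes from Gauss's treatment of the circle problem (see [7]). The splitting of the error and the bound on the distance to the sample points are standard, and we keep them from [5, (26) and (32)]. All steps are proved below.

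Section 2 recalls the operators and states the theorem, and Section 3 contains the proof. Section 4 compares the bounds and the arguments.

## 2. The ReLU Neural Network Operators and Their Approximation Properties

For $x=(x_1,x_2)$, write $\|x\|=\max\{|x_1|,|x_2|\}$. Since $|x_1+x_2|+|x_1-x_2|=2\|x\|$, the kernel of [5] is

$$
\sigma(x):=\frac34\,r\Big(1-\frac12|x_1+x_2|-\frac12|x_1-x_2|\Big)=\frac34\,r(1-\|x\|). \tag{2}
$$

For a positive integer $n$ and a continuous function $f$ on $[-1,1]^2$, the operator of [5] is

$$
\mathcal N_n(f;x)=\frac1n\sum_{\substack{k\in\mathbb Z^2\\ \|k\|\le n+\sqrt n}} f\Big(\frac{k}{n+\sqrt n}\Big)\,\sigma\Big(\frac{nx-k}{\sqrt n}\Big). \tag{3}
$$

It is a network of the form (1) because $|t|=r(t)+r(-t)$. With $x,x'$ ranging over $[-1,1]^2$, put

$$
M_f=\max_x|f(x)|,\qquad \omega(f;\delta)=\sup_{\|x-x'\|\le\delta}|f(x)-f(x')|.
$$

Inequality (5) below is Theorem 1 of [5], and (4) is the sharper form that our proof gives.

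**Theorem 1.** *For every continuous $f$ on $[-1,1]^2$, every integer $n\ge1$, and every $x\in[-1,1]^2$,*

$$
|\mathcal N_n(f;x)-f(x)|\le 2\Big(1+\frac1{2\sqrt n}\Big)^3\omega\Big(f;\frac1{\sqrt n}\Big)+M_f\bigg[\Big(1+\frac1{2\sqrt n}\Big)^3-1\bigg]. \tag{4}
$$

*In particular,*

$$
|\mathcal N_n(f;x)-f(x)|\le \frac32\Big(2+\frac1{\sqrt n}\Big)^2\omega\Big(f;\frac1{\sqrt n}\Big)+\frac{2M_f}{\sqrt n}\Big(11+\frac3{2\sqrt n}\Big). \tag{5}
$$

*Remark 2.* For $0<\alpha<1$, the operators $\tilde{\mathcal N}_n$ of [5, Remark 2] are obtained from (3) by replacing $\sqrt n$ with $n^\alpha$ and the factor $1/n$ with $n^{-2\alpha}$. The proof below, read with $s=n^\alpha$, also gives the estimate stated there:

$$
|\tilde{\mathcal N}_n(f;x)-f(x)|\le \frac32\Big(2+\frac1{n^\alpha}\Big)^2\omega\Big(f;\frac1{n^{1-\alpha}}\Big)+\frac{2M_f}{n^\alpha}\Big(11+\frac3{2n^\alpha}\Big). \tag{6}
$$

## 3. Proof of the Main Result

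We begin with the comparison of volumes.

**Lemma 3.** *For $y\in\mathbb R^2$ and real $s\ge1$,*

$$
\Big(s-\frac12\Big)^3\le\frac34\sum_{k\in\mathbb Z^2}r(s-\|y-k\|)\le\Big(s+\frac12\Big)^3. \tag{7}
$$

*Proof.* The unit squares $Q_k=k+[-\frac12,\frac12)^2$, $k\in\mathbb Z^2$, tile the plane. For $t\in Q_k$ we have $\|t-k\|\le\frac12$. As $r$ is nondecreasing, the triangle inequality gives

$$
r\Big(s-\frac12-\|y-t\|\Big)\le r(s-\|y-k\|)\le r\Big(s+\frac12-\|y-t\|\Big). \tag{8}
$$

Integrate over $t\in Q_k$ and sum over $k$. For $a>0$, the integral $\int_{\mathbb R^2}r(a-\|y-t\|)\,dt$ is the volume of a pyramid with height $a$ and square base of side $2a$, which is $\frac43a^3$. Taking $a=s\pm\frac12$ gives (7). □

*Proof of Theorem 1.* Put $s=\sqrt n$ and $h=1/s\le1$. For $k\in\mathbb Z^2$, let

$$
w_k=\frac1{s^2}\,\sigma\Big(\frac{nx-k}{s}\Big)=\frac3{4s^3}\,r(s-\|nx-k\|)\ge0,\qquad W=\sum_{k\in\mathbb Z^2}w_k .
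$$

Lemma 3 says that $(1-h/2)^3\le W\le(1+h/2)^3$. Since $1-(1-h/2)^3\le(1+h/2)^3-1$, we have

$$
W\le(1+h/2)^3,\qquad |W-1|\le(1+h/2)^3-1. \tag{9}
$$

If $w_k>0$, then $\|nx-k\|<s$. As $\|x\|\le1$, it follows that $\|k\|<n+s$, so the index $k$ occurs in (3). Moreover,

$$
\Big\|\frac{k}{n+s}-x\Big\|\le\frac{\|k-nx\|+s\|x\|}{n+s}\le\frac{2s}{n}.
$$

Passing through the midpoint of $k/(n+s)$ and $x$, we see that the values of $f$ at these two points differ by at most $2\omega(f;s/n)$. Therefore

$$
\begin{aligned}
|\mathcal N_n(f;x)-f(x)|&=\bigg|\sum_{k:\,w_k>0}w_k\Big[f\Big(\frac k{n+s}\Big)-f(x)\Big]+(W-1)f(x)\bigg|\\
&\le 2W\,\omega(f;s/n)+M_f\,|W-1|.
\end{aligned} \tag{10}
$$

Inserting (9) proves (4). Inequality (5) follows because, for $0<h\le1$,

$$
2\Big(1+\frac h2\Big)^3=\frac{2+h}{4}(2+h)^2\le\frac34(2+h)^2,\qquad
\Big(1+\frac h2\Big)^3-1=\frac{3h}2+\frac{3h^2}4+\frac{h^3}8\le\frac{19}8h,
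$$

whereas the corresponding coefficients in (5) are $\frac32(2+h)^2$ and $22h+3h^2$. □

## 4. Numerical Comparison and Some Discussions

As $n\to\infty$, the coefficient of the modulus of continuity tends to $2$ in (4) and to $6$ in (5). The coefficient of $M_f/\sqrt n$ tends to $3/2$ in (4) and to $22$ in (5).

The test function of [5] is $f(x)=x_1^2+x_2^2$, for which $M_f=2$ and $\omega(f;\delta)\le4\delta$. Table 1 lists the resulting bounds. Its last column quotes the absolute errors at the corner $(-1,1)$ reported in [5, Tables 1 and 2].

**Table 1:** Error bounds for $f(x)=x_1^2+x_2^2$, rounded to three significant digits.

| $n$ | Bound (5) | Bound (4) | Error at $(-1,1)$ reported in [5] |
|---|---|---|---|
| $10^4$ | 0.683 | 0.111 | 0.0394 |
| $10^6$ | 0.0680 | 0.0110 | 0.0040 |

The two proofs differ in how they estimate $W$. The argument in [5] uses the monotonicity of $\sigma$ in each variable, whose direction changes from one quadrant to the next. It therefore needs four two-sided comparisons of sums with integrals (Lemma 5 there). It then estimates the four lattice lines left between the quadrants ((36)–(41)) and the errors caused by the shifted limits of integration ((42)–(50)). A separate count of lattice points bounds the coefficient of the modulus of continuity ((33)).

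Inequality (8) holds in the same form throughout the plane, and its outer terms can be integrated exactly. No subdivision into quadrants is needed, and no remainder terms arise. The single estimate (7) controls both terms of (10), so it replaces all of these steps.
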